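# Active Learning for Graphical Model Selection with a Hidden Connected Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the number of scalar measurements needed to estimate a Gaussian graphical model on $p$ vertices whose weak edges form a connected cluster of $p_1$ vertices at an unknown location. We propose an active algorithm that finds one weak edge in a random subset of the vertices and grows the cluster from it. We prove that it is optimal, including constants. For bounded degree, small edge strength $\theta_1$ and error probability $\delta$, the optimal number of scalar measurements is asymptotically
$$p\,\theta_1^{-2}\Big(8\log p_1+2\sqrt{\log(1/\delta)/p_1}\,\log p\Big).$$
The cost first falls and then rises with the size of the cluster, and the gain over passive learning can reach $\log p/(8\log\log p)$. When $p_1=p^{o(1)}$, algorithms that only shrink their set of active vertices obtain none of this gain.

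## 1 Introduction

Estimating the graph of a graphical model usually starts from joint measurements of all $p$ variables. When each variable is costly to measure, as with genes or sensors, it can pay to choose the next variables from the data seen so far. Vats, Nowak and Baraniuk [1] introduced this problem. They study graphs in which the edges among $p_1$ of the vertices are weak, with partial correlations as small as $\theta_1$, and all other edges are strong. When the weak cluster is given, their algorithm spends order $p_1\theta_1^{-2}\log p_1$ scalar measurements on it. They leave open how active learning compares with the necessary conditions when the cluster is not given.

In this paper, we ask what it costs to find the cluster, and whether it helps to know that the cluster is *connected*. Connectivity plays no role in [1], but it decides the answer. Without it, every algorithm needs order $p\theta_1^{-2}\log p$ scalar measurements, as many as passive learning uses [2].

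Later work adapts measurements to vertex degrees [3], improves error exponents for trees [4], and proves that active learning does not change the order $p\theta_1^{-2}\log p$ when all edges are weak [5]. For sparse vectors, adaptive sampling replaces $\log p$ by the logarithm of the sparsity [6, 7], and a search followed by a local refinement exploits further structure [8, 9]. Those settings have independent coordinates or edges that can be queried one at a time. In ours, a vertex carries no signal by itself, and measuring a set probes all of its pairs at once. The same measurement model is used in [10] to detect an equicorrelated set. Thresholds for hidden graphs with independent, fully observed edge weights appear in [11]. We are not aware of an earlier result in which connectivity reduces the order of the cost of active selection.

On a high level, our algorithm works as follows. We measure all vertices only long enough to compare each of them with $p_1$ possible neighbors. This leaves far too many candidate edges to check. We then measure a random fraction, about $p_1^{-1/2}$, of the vertices long enough to certify one weak edge. From that seed we explore the candidate graph, checking only candidates that touch the part of the cluster already found.

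Theoretically, we prove that this algorithm attains the formula in the abstract and that no algorithm improves either constant. We also find the exact passive threshold. Finally, we show that the gain requires returning to vertices that were set aside, which the algorithms analyzed in [1, 3] never do.

## 2 Undirected Graphical Models

Let $V=\{1,\dots,p\}$ and $X\sim\mathcal N(0,\Sigma)$, with $\Theta=\Sigma^{-1}$. The graph $G^*$ has an edge $ij$ when $\Theta_{ij}\ne0$. The *strength* of a pair is $\kappa_{ij}=|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$.

At step $t$, an *active* algorithm chooses $A_t\subseteq V$, using the past and its own randomness. It then observes the coordinates $A_t$ of a fresh copy $X^{(t)}$ of $X$. It has *budget* $q$ if $\sum_t|A_t|\le q$ always. The algorithm is *nested* if $A_1\supseteq A_2\supseteq\cdots$, and *passive* if every $A_t=V$. Its output is denoted by $\widehat G$.

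## 3 A Graph Family with a Connected Weak Cluster

In this section, we define a subfamily of the two-cluster family of [1]. Fix constants $d\ge3$, $M>1$ and $\delta\in(0,1)$. Let $\mathcal C$ be the set of matrices $\Theta$ with eigenvalues in $[1/M,M]$ whose graph has maximum degree at most $d$ and admits sets $V_1,V_2$ with the following properties.

- $V_1\cup V_2=V$, $|V_1|=p_1$, $|V_1\cap V_2|\le1$, and every edge lies within $V_1$ or within $V_2$.
- The edges within $V_2$, called *strong*, have strength at least $\theta_2$.
- The edges within $V_1$, called *weak*, have strength in $[\theta_1,\theta_2/2]$, and $G^*[V_1]$ is connected.

Algorithms know the parameters, but not $V_1$ or $V_2$. We assume throughout that, as $p\to\infty$:

- **(A1)** $p_1\to\infty$ and $p_1=o(p)$.
- **(A2)** $\theta_2\le1$ and $\theta_2^{-2}\log p=o(\theta_1^{-2}\log p_1)$.
- **(A3)** $\theta_1\le(\log p)^{-5}$.

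Informally, (A2) says that the strong edges are cheap to learn. The example in [1, Section 6.3], where $p_1=\sqrt p$ and $\theta_1^2=O(\theta_2^2/\sqrt p)$, satisfies all three assumptions.

Let $q_{\rm act}$, $q_{\rm nest}$ and $q_{\rm pass}$ be the smallest budgets with which an algorithm of each type achieves $\mathbb P(\widehat G\neq G^*)\le\delta$ on all of $\mathcal C$.

## 4 Active Learning Algorithm

Section 4.1 presents the algorithm, and Section 4.2 specifies its subroutines. Both use a fixed parameter $\epsilon\in(0,1/4)$.

### 4.1 Algorithm Overview

As in [1], we keep a graph $H^+$ that should contain all weak edges and a graph $H^-$ that should contain only weak edges.

> **Algorithm 1: Seed and Grow**
> 1. Run Pilot to obtain the strong edges $\widehat E_2$. Let $U$ be the vertices that touch none of them.
> 2. $H^+\gets\mathsf{Screen}(V,p_1)$.
> 3. Put each vertex of $U$ in $S$ independently with probability $f=(1+\epsilon)\sqrt{\log(1/\delta)/p_1}$. Run Verify on every pair returned by $\mathsf{Screen}(S,p)$. Let $H^-$ be the accepted pairs.
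> 4. While an unverified pair of $H^+$ shares a vertex with a pair of $H^-$, run Verify on it, and add it to $H^-$ if it is accepted.
> 5. Return $\widehat E_2\cup H^-$.

### 4.2 Testing Pairs of Vertices

Pilot is a thresholded CLIME estimator [12], the score below is a sample-split form of the de-biased estimator in [13], and Verify follows sequential thresholding [7].

> **Pilot.** Draw $n_0$ full measurements, where $\max\{\theta_2^{-2},\theta_1^{-1}\}\log p\ll n_0\ll\theta_1^{-2}\log p_1$. Let $\widehat\Sigma$ be their empirical covariance. Put $b=M\sqrt{d+1}$ and $\zeta=C_0\sqrt{(\log p)/n_0}$, with $C_0=C_0(M)$ large. Let $v_i$ minimize $\|v\|_1$ subject to $\|\widehat\Sigma v-e_i\|_\infty\le b\zeta$. Obtain $u_i$ from $v_i$ by zeroing the entries of magnitude at most $2b^2\zeta$. Let $\widehat E_2$ be the pairs $i<j$ with $|u_i(j)|\ge\frac34\theta_2\sqrt{u_i(i)u_j(j)}$.

Such an $n_0$ exists by (A2) and (A3). The *score* of a pair is
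$$Y_{ij}=\frac{u_i(j)+u_j(i)-(u_i^\top X)(u_j^\top X)}{\sqrt{u_i(i)u_j(j)}}.$$
It involves only the supports of $u_i$ and $u_j$. We write $\bar Y_{ij}$ for its average over a batch of fresh measurements.

> **$\mathsf{Screen}(A,N)$.** Put $x=\sqrt{2\log N}$, $y=\sqrt{2\log p_1}$ and $n=\lceil(1+2\epsilon)^2(x+y)^2\theta_1^{-2}\rceil$. Measure $\bigcup_{i\in A}\operatorname{supp}u_i$ a total of $n$ times. Return the pairs in $A$, outside $\widehat E_2$, with $\sqrt n|\bar Y_{ij}|>x+\epsilon(x+y)$.
>
> **$\mathsf{Verify}(i,j)$.** For $s=0,1,\dots$, draw $\lceil40\cdot2^s\theta_1^{-2}\log p_1\rceil$ fresh scores, and reject if $|\bar Y_{ij}|\le\theta_1/2$. Accept once a stage with $2^s\log p_1\ge\log p$ has been passed.

**Lemma 4.1.** *With probability tending to one, $\widehat E_2$ is the set of strong edges, each $u_i$ is supported on $i$ and its neighbors, and the following hold conditionally on Pilot.*

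*(a) For $N\ge p_1$, Screen returns a given non-edge with probability at most $N^{-1-\epsilon}$. It omits a given weak edge in $A$ with probability at most $p_1^{-1-\epsilon}$.*

*(b) Verify accepts a non-edge with probability at most $p^{-4}$, and rejects a weak edge with probability at most $2p_1^{-4}$. Its cost is always $O(\theta_1^{-2}\log p)$. On a non-edge, its expected cost is $O(\theta_1^{-2}\log p_1)$.*

## 5 Theoretical Analysis

Sections 5.1 and 5.2 give matching sufficient and necessary conditions for active learning. Section 5.3 compares them with passive and nested algorithms. Define
$$q^*=p\,\theta_1^{-2}\Big(8\log p_1+2\sqrt{\log(1/\delta)/p_1}\,\log p\Big).$$

### 5.1 Sufficient Conditions

**Theorem 5.1.** *Under (A1)–(A3), Algorithm 1 can be run with budget $(1+O(\epsilon))q^*$ so that, for large $p$, it outputs $G^*$ with probability at least $1-\delta$ on all of $\mathcal C$.*

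The proof is in Appendix A. Step 2 accounts for the first term of $q^*$, and Step 3 for the second. All other costs are of lower order.

### 5.2 Necessary Conditions

**Theorem 5.2.** *Under (A1)–(A3), $q_{\rm act}\ge(1-o(1))q^*$. Consequently, $q_{\rm act}\sim q^*$.*

The proof has two parts. Appendix B shows that nearly every vertex must be measured about $8\theta_1^{-2}\log p_1$ times. Appendix C shows that vertices measured fewer than about $2\theta_1^{-2}\log p$ times give no useful guidance in the search for a seed. Appendix D shows that the two costs add. The hard instances are trees of maximum degree three.

**Remark 5.1.** When $V_1$ is given, the bound in [1, Theorem 6.2] is of order $p\theta_2^{-2}\log p+p_1\theta_1^{-2}\log p_1$, which is $o(q^*)$. Adaptivity therefore cannot replace that prior knowledge. This does not conflict with [1, Theorem 6.1], whose parameter $\rho_0$ is a minimum over all edges, including the weak ones.

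**Remark 5.2.** If connectivity is removed from the definition of $\mathcal C$, then $q_{\rm act}=\Omega(p\theta_1^{-2}\log p)$. See the end of Appendix B.

### 5.3 Comparison to Passive and Nested Algorithms

**Theorem 5.3.** *Under (A1)–(A3), $q_{\rm pass}\sim2p\,\theta_1^{-2}\big(\sqrt{\log(pp_1)}+\sqrt{\log p_1}\big)^2$.*

**Theorem 5.4.** *Under (A1)–(A3), $q_{\rm nest}\ge(2-o(1))p\,\theta_1^{-2}\log p$. In particular, if $p_1=p^{o(1)}$, then $q_{\rm nest}\sim q_{\rm pass}$, while $q_{\rm act}=o(q_{\rm pass})$.*

The proofs are in Appendices E and F. The table gives the asymptotic costs in units of $p\theta_1^{-2}$.

| Cluster size | Passive | Active |
|---|---|---|
| $p_1\ll(\log p/\log\log p)^2$ | $2\log p$ | $2\sqrt{\log(1/\delta)/p_1}\,\log p$ |
| $p_1\asymp(\log p)^2$ | $2\log p$ | $16\log\log p$ |
| $p_1=p^\alpha$, $0<\alpha<1$ | $2(\sqrt{1+\alpha}+\sqrt\alpha)^2\log p$ | $8\alpha\log p$ |

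Small clusters are hard to find, and large ones are hard to complete. The largest gain, $\log p/(8\log\log p)$, occurs in the middle row.

## 6 Conclusions

We have determined the exact asymptotic cost of actively learning a graph with a hidden connected cluster of weak edges. For clusters of size $p^{o(1)}$, the gain over passive learning is unbounded, and it is out of reach of algorithms that only discard vertices.

We leave two questions open. First, Algorithm 1 may use many rounds, and we do not know the best cost for a given number of rounds. Second, our lower bound on the cost of seeding uses (A3), and we do not know the corresponding cost when $\theta_1$ is constant.

---

In the appendices, $k=p_1$, $\theta=\theta_1$, $L=\log p$ and $\ell=\log k$. The parameter $\epsilon\in(0,1/4)$ is fixed, and "w.h.p." means with probability tending to one. All estimates are uniform over models and algorithms.

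## A Proofs of Lemma 4.1 and Theorem 5.1

**Proof of Lemma 4.1.** W.h.p., every entry of $\widehat\Sigma-\Sigma$ has magnitude at most $\zeta$. Assume this. Since $\|\Theta e_i\|_1\le b$, the vector $\Theta e_i$ is feasible in Pilot. Hence
$$\|v_i\|_1\le b,\qquad\|\Sigma v_i-e_i\|_\infty\le2b\zeta,\qquad\|v_i-\Theta e_i\|_\infty\le2b^2\zeta.$$
So $u_i$ is supported on $i$ and its neighbors, and $\Delta_i=u_i-\Theta e_i$ has norm $O(\zeta)$. Since $\zeta=o(\theta_2)$, the set $\widehat E_2$ is correct.

The numerator of $Y_{ij}$ has mean $\Theta_{ij}-\Delta_i^\top\Sigma\Delta_j$, and $\zeta^2=o(\theta)$. Therefore
$$|\mathbb EY_{ij}|=(1+o(1))\kappa_{ij}+o(\theta).$$
Up to an additive constant, $Y_{ij}$ is a product of two jointly Gaussian variables with variances $1+o(1)$ and covariance $\pm\kappa_{ij}+o(1)$. It thus has bounded sub-exponential norm and variance $1+\kappa_{ij}^2+o(1)$. For a batch of size $n$ and $z=O(\theta)$, Bernstein's inequality gives
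$$\mathbb P(|\bar Y_{ij}-\mathbb EY_{ij}|\ge z)\le2\exp\big(-(1-o(1))nz^2/(2+2\kappa_{ij}^2)\big).$$
It follows that, for $c\in[\epsilon/2,1-\epsilon/2]$,
$$\begin{aligned}\mathbb P(|\bar Y_{ij}|>c\theta)&\le2e^{-(1-o(1))c^2n\theta^2/2}&&\text{for a non-edge},\\ \mathbb P(|\bar Y_{ij}|\le c\theta)&\le2e^{-(1-o(1))(1-c)^2n\theta^2/2}&&\text{for an edge}.\end{aligned}$$
For the second line, take $z=(1-c-o(1))\theta$ if $\kappa_{ij}\le10\theta$, and $z=2\theta$ otherwise.

In Screen, $c\theta\sqrt n\ge(1+\epsilon)x$ and $(1-c)\theta\sqrt n\ge(1+\epsilon)y$. This proves (a). Stage $s$ of Verify errs with probability at most $k^{-4\cdot2^s}$, and each score costs at most $2d+2$ scalar measurements. Summing over the stages proves (b). ∎

**Proof of Theorem 5.1.** Condition on a successful Pilot. Give each pair its own stream of measurements for Verify, and verify each pair at most once. There are at most $dk$ weak edges. By Lemma 4.1, w.h.p. neither call to Screen omits a weak edge of its input set, and Verify is correct on every non-edge and weak edge. Since $G^*[V_1]$ is connected, the output is then correct whenever $S$ contains a weak edge.

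At most one vertex of $V_1$ lies outside $U$. So a spanning tree of $G^*[V_1]$ has at least $k-1-d$ edges within $U$. By Janson's inequality [14], the probability that none of them lies within $S$ is at most
$$\exp\big(-(k-1-d)f^2+kd^2f^3\big)=\delta^{(1+\epsilon)^2}+o(1).$$

It remains to count measurements. Pilot costs $o(p\theta^{-2}\ell)$, and Step 2 costs $(8+O(\epsilon))p\theta^{-2}\ell$. Every vertex of $U$ is isolated in $G^*$ or has all its neighbors in $V_1$. The screen in Step 3 therefore measures at most $|S|+k$ vertices, and $|S|\le(1+o(1))fp$ w.h.p. By (A1), $kL=o(p\ell)$, so this screen costs at most
$$(2+O(\epsilon))fp\theta^{-2}L+o(p\theta^{-2}\ell).$$

Verifying all weak edges costs $O(k\theta^{-2}L)=o(p\theta^{-2}\ell)$. The expected number of non-edges verified in Step 3 is at most $p^{1-\epsilon}$. Step 4 verifies only pairs that touch $V_1$, and the expected number of such non-edges in $H^+$ is at most $pk\cdot k^{-1-\epsilon}=o(p)$. By Lemma 4.1(b) and Markov's inequality, all these non-edges cost $o(p\theta^{-2}\ell)$ w.h.p. Aborting when the budget is reached thus adds only $o(1)$ to the error probability. ∎

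## B Nearly Every Vertex Must Be Measured

Put $\rho=\theta(1+\theta)$. Let $r(x,y)$ be the density of a standard normal pair with correlation $\rho$, relative to an independent pair. For a forest $F$ on $V$, let $P_F$ have density $\prod_{ij\in F}r(x_i,x_j)$ relative to $\mathcal N(0,I)$. Under $P_F$, every variable is standard normal. After rooting $F$, each child is $\rho$ times its parent plus independent noise.

Suppose that $F$ is a tree on $k$ vertices of maximum degree at most three, together with isolated vertices. Then
$$\Theta_{ii}=1+\frac{\deg(i)\rho^2}{1-\rho^2},\qquad\Theta_{ij}=-\frac{\rho}{1-\rho^2}\quad(ij\in F).$$
The edge strengths lie in $[\rho/(1+2\rho^2),\rho]\subseteq[\theta,\theta_2/2]$, so the model belongs to $\mathcal C$ for large $p$.

For $x,y\in\mathbb R^n$, write $R(x,y)=\prod_tr(x_t,y_t)$. If $x=\rho y+\sqrt{1-\rho^2}\,z$, then
$$\log R(x,y)=-\tfrac n2\log(1-\rho^2)+\tfrac{\rho^2}2\big(\|y\|^2-\|z\|^2\big)+\rho\sqrt{1-\rho^2}\,\langle y,z\rangle.\tag{1}$$

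**The ensemble.** Put $D=\lceil\ell\rceil$ and $m=\lfloor k/(3D)\rfloor$, so that $\log m\sim\ell$. Fix a path on $k-m$ vertices, and fix $2m$ *anchors* on it at mutual distances at least $D$. Form $F$ by adding a uniformly random matching of $m$ edges between the anchors and the vertices off the path. Call the $m$ unmatched anchors and the $p-k$ isolated vertices *free*. For a free anchor $u$ and a free isolated vertex $j$, put
$$R_{uj}=\prod_{t:\,j\in A_t}r\big(X_u^{(t)},X_j^{(t)}\big).$$
This may involve values of $X_u$ that the algorithm did not observe. Let $\bar R$ be the average of $R_{uj}$ over all such pairs.

**Lemma B.1.** *For every algorithm, $\mathbb E[\mathbf 1\{\widehat G=F\}\bar R]\le1/(m+1)$.*

**Proof.** Attaching $j$ to $u$ does not change the law of the other coordinates. Record those coordinates at all steps, and record $X_j$ only when it is measured. This record, together with the algorithm's randomness, determines $\widehat G$. Its likelihood ratio between $P_{F+uj}$ and $P_F$ is $R_{uj}$. Hence
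$$\mathbb E_F[\mathbf 1\{\widehat G=F\}R_{uj}]=P_{F+uj}(\widehat G=F).$$
Sum over $F$, $u$ and $j$. Each matching with $m+1$ edges contributes at most one to the right side, since the corresponding events are disjoint. The number of these matchings is the number of triples $(F,u,j)$ divided by $m+1$. ∎

The next lemma is a lower-tail variant of the soft covering argument [15].

**Lemma B.2.** *Let $x_1,\dots,x_{N_1},y_1,\dots,y_{N_2}$ be independent $\mathcal N(0,I_n)$ vectors. Suppose that $N_1\ge m$, and that $N_2=1$ or $N_2\ge m$. Put $N=N_1N_2$, $a=\sqrt{2\log N}$ and $b=\sqrt{2\log m}$. If $s:=\rho\sqrt n=(1-\epsilon+o(1))(a+b)$, then*
$$\frac mN\sum_{u,j}R(x_u,y_j)\to\infty\quad\text{in probability}.$$

**Proof.** Let $h=R\,\mathbf 1\{R\le N/m\}$ and $\nu(y)=\mathbb E\,h(x_1,y)$. By a change of measure, $\nu(y)$ is the probability that (1) is at most $(a^2-b^2)/2$ when $z\sim\mathcal N(0,I_n)$.

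Suppose that $|\|y\|^2-n|\le n^{2/3}$, which holds w.h.p. Write $z=Zy/\|y\|+z_\perp$ with $z_\perp$ orthogonal to $y$. If $\|z_\perp\|^2\ge n-n^{2/3}$ and $Z\le-(1-\epsilon/2)b$, then
$$\begin{aligned}\log R-\tfrac12(a^2-b^2)&\le-\tfrac12(a+b-s)(a-b+s)+\tfrac12\epsilon sb+o(a^2)\\&\le-\tfrac12\epsilon as+o(a^2)<0.\end{aligned}$$
The two conditions on $z$ are independent. So $\nu(y)\ge m^{-(1-\epsilon/2)^2-o(1)}$, and $m\nu(y)\to\infty$ uniformly over such $y$.

If $N_2=1$, condition on $y_1$. The average of the $h(x_u,y_1)$ has mean $\nu(y_1)$ and variance at most $\nu(y_1)/m$.

If $N_2\ge m$, put $\bar\nu=\mathbb E\nu(y_1)$, so that $m\bar\nu\to\infty$. Since $h$ is symmetric and $\nu\le1$, two terms that share one index have covariance at most $\bar\nu$. The average therefore has mean $\bar\nu$ and variance at most $\bar\nu(1/m+1/N_1+1/N_2)\le3\bar\nu/m$.

In both cases, Chebyshev's inequality shows that the average is at least half its mean w.h.p. ∎

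Under $P_F$, the free anchors form a Markov chain with consecutive correlations at most $\rho^D$. For $n=O(L/\rho^2)$ samples, the Kullback–Leibler divergence of their law from the product law is
$$O(nm\rho^{2D})=O(kL\rho^{2D-2})=o(1),\tag{2}$$
by (A3) and the choice of $D$. By Pinsker's inequality, Lemma B.2 applies to the free vertices.

**Lemma B.3.** *Let $n_1=\lfloor8(1-\epsilon)^2\rho^{-2}\log m\rfloor$. For every algorithm, the probability that $\widehat G=F$ and at least $\epsilon p$ vertices are measured at most $n_1$ times is $o(1)$.*

**Proof.** After the output is fixed, continue measuring until every vertex has been measured at least $n_1$ times. For a free isolated vertex $j$, let $R'_{uj}$ be the part of $R_{uj}$ that comes from its first $n_1$ measurements. Since $A_t$ is chosen before $X^{(t)}$ is drawn, the full vectors at these steps are i.i.d. from $P_F$.

By (2) and Lemma B.2 with $(N_1,N_2)=(m,1)$, there is a sequence $\omega\to\infty$ such that each $j$ satisfies $\sum_uR'_{uj}\ge\omega$ w.h.p. By Markov's inequality, w.h.p. all but $o(p)$ of these vertices do so.

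If $j$ was originally measured at most $n_1$ times, then $R_{uj}=R'_{uj}$. So on the event in the statement, apart from an event of probability $o(1)$, we have $\bar R\ge\epsilon\omega/(2m)$. Lemma B.1 bounds its probability by $2/(\epsilon\omega)+o(1)$. ∎

For Remark 5.2, delete the path, take half of $V$ as anchors, and put $m=\lfloor k/2\rfloor$. The same proof, now with $N_1\sim p/2$, shows that nearly all of the other $p/2$ vertices must be measured at least $(2-o(1))\theta^{-2}L$ times.

## C Short Measurements Do Not Locate the Cluster

Put $n_2=\lfloor2(1-\epsilon)\rho^{-2}L\rfloor$. Call a vertex *heavy* if it is measured more than $n_2$ times, and let $S$ be the set of heavy vertices. The *transcript* consists of the algorithm's randomness, choices and observations. Let $Q$ be its law when $X\sim\mathcal N(0,I)$.

Let $T$ be a tree with $h\le L^2$ vertices and maximum degree at most three. For each vertex $a$ of $T$, let $C_a\subseteq V$ be a set computed from the transcript. Call a map $\psi:T\to V$ *missed* if $\psi(a)\in C_a$ for every $a$ and no edge of $T$ has both ends mapped into $S$.

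**Lemma C.1.** *Let the algorithm have budget at most $10pL/\rho^2$. Let $\phi:T\to V$ be a uniformly random injection, and draw the data from $P_{\phi(T)}$. Then*
$$\mathbb P(\phi\text{ is missed})\ge Q(\psi\text{ is missed})-o(1),$$
*where $\psi$ is a uniformly random map independent of the transcript.*

*The same bound holds with $\phi(a_0)$ fixed and known, provided that $S$ is always empty and $T$ has a pendant path $a_0,\dots,a_s$, with leaf $a_0$ and $s\ge L+1$, on which every $C_a=V$.*

We use the matrix Freedman inequality [16, Theorem 1.2]. If a self-adjoint $p\times p$ matrix martingale starts at zero, has increments of norm at most $B$, and has predictable quadratic variation of norm at most $\sigma^2$, then its norm ever reaches $x$ with probability at most
$$2p\exp\Big(-\frac{x^2/2}{\sigma^2+Bx/3}\Big).$$

**Proof.** Call a vertex *exhausted* once it has been measured $n_3=\lceil10L^4/\rho^2\rceil$ times. At most $p/L^3$ vertices become exhausted. Removing them from every $C_a$ changes the right side by at most $1/L$, so assume that this has been done. In the second case there are none. We call the vertices and edges of $\phi(T)$ *planted*.

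*Step 1: A model with a product likelihood.* Let $g(x)$ be $x$ clipped to the interval $\pm2\sqrt{\log(1/\rho)}$, and write $g_i=g(X_i^{(t)})$. By (A3),
$$|\rho g_ig_j|\le\beta:=4\rho\log(1/\rho)=O(L^{-5}\log L).$$
Put $\Lambda=p^{1-\epsilon/2}$. Define a symmetric matrix $W$ that starts as the all-ones matrix $J$. A pair $i\ne j$ is *live* at step $t$ if $i,j\in A_t$, neither vertex is already exhausted, and $W_{ij}\le\Lambda$. At each step, multiply the entry of each live pair by $1+\rho g_ig_j$. Thus $0<W_{ij}\le2\Lambda$ always.

Let $\widetilde P_\phi$ have density $\prod_{e\in\phi(T)}W_e$ relative to $Q$, using the final value of $W$. Since $g$ is odd and $T$ is a tree, integrating out leaves shows that $\widetilde P_\phi$ is a probability measure. It also shows that, given the past, each live planted edge has density $1+\rho g_ig_j$ relative to an independent pair.

Let $\tau$ be the first step after which a planted edge has $W_e>\Lambda$ or a planted vertex is exhausted. Put $\tau=\infty$ if there is no such step. We compare the two models up to and including step $\tau$.

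At one such step, reveal the observed planted vertices with ancestors first. Consider a vertex $v$ with parent $w$, and write $\mathbb E_0$ for expectation over independent standard normals $x,y$.

- If $w$ is observed, the expected divergence of the true conditional law of $X_v$ from the modified one is at most the $\chi^2$ divergence, which is at most $2\mathbb E_0(r-1-\rho g(x)g(y))^2$. This is $O(\rho^4)$, because $\mathbb E_0(r-1-\rho xy)^2=\rho^4/(1-\rho^2)$ and $\mathbb E_0(x-g(x))^2\le\rho^2$.
- If $w$ is not observed, the expected divergence is $-\frac12\log(1-\rho^2\eta)$, where $\eta$ is the variance of $X_w$ explained by the vertices already revealed. Since $\eta\le1-1/\Theta_{ww}=O(\rho^2)$, this is again $O(\rho^4)$.

The root and the unplanted vertices contribute nothing. At most $hn_3$ planted values are observed by step $\tau$, so the divergence between the stopped transcripts is $O(hn_3\rho^4)=O(L^6\rho^2)=o(1)$. Writing $\mathcal E$ for the event that $\phi$ is missed, Pinsker's inequality gives
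$$\mathbb P(\mathcal E)\ge\widetilde{\mathbb P}(\mathcal E,\tau=\infty)-o(1).\tag{3}$$

*Step 2: Planted edges rarely reach $\Lambda$.* On $\mathcal E$, no planted vertex is exhausted, and each planted edge is updated at most $n_2$ times. Put $c=\epsilon/2$. Under $\widetilde P_\phi$, each update multiplies the conditional mean of $W_e^c$ by
$$\mathbb E_0\big(1+\rho g(x)g(y)\big)^{1+c}\le1+(1+o(1))c(1+c)\rho^2/2.$$
By the maximal inequality for nonnegative supermartingales, $W_e$ exceeds $\Lambda$ within $n_2$ updates with probability at most
$$\Lambda^{-c}p^{c(1+c)(1-\epsilon)+o(1)}=p^{-\epsilon^3/4+o(1)}.$$
A union bound over the planted edges turns (3) into $\mathbb P(\mathcal E)\ge\widetilde{\mathbb P}(\mathcal E)-o(1)$.

*Step 3: Under $Q$, the matrix $W$ stays close to $J$.* Put $\gamma=L^{-3}$. We claim that, w.h.p. under $Q$,
$$\|W-J\|\le\gamma p\quad\text{and all row sums of }W\text{ lie in }[(1-\gamma)p,(1+\gamma)p].\tag{4}$$
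Stop $W$ when a row sum first exceeds $2p$. The stopped process is a martingale with increments $\Delta_{ij}=\rho W_{ij}g_ig_j\mathbf 1\{ij\text{ live}\}$. The absolute row sums of $\Delta$, and hence its norm, are at most $2\beta p$.

Given the past, $\Delta_{ij}\Delta_{jl}$ has mean zero when $i\ne l$, so the conditional mean of $\Delta^2$ is diagonal. Its $i$th entry is at most $\rho^2\Lambda\cdot2p$, and is zero unless $i$ is measured and not yet exhausted. The predictable quadratic variation therefore has norm at most
$$\sigma^2=2\rho^2\Lambda pn_3=O(L^4p^{2-\epsilon/2}).$$
Each row sum is a scalar martingale with the same two bounds, since its increments $\Delta_{ij}$ are uncorrelated across $j$. With $x=\gamma p$, the exponent in Freedman's inequality is at least of order $L^2/\log L$. A union bound shows that w.h.p. the process is never stopped and (4) holds.

*Step 4: Counting.* We use a counting argument of the kind familiar from quasirandom graphs [17]. For a symmetric matrix $K$, put
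$$\hom(K)=p^{-h}\sum_{\psi:\ \psi(a)\in C_a\ \forall a}\ \prod_{aa'\in E(T)}K_{\psi(a)\psi(a')}.$$
Let $K'=J-\mathbf 1_S\mathbf 1_S^\top$, and let $K$ be the entrywise product of $W$ and $K'$. Then $\hom(K')$ is the probability that $\psi$ is missed, given the transcript. Also, $\widetilde{\mathbb P}(\mathcal E)$ is at least the $Q$-expectation of the part of $\hom(K)$ that comes from injective maps.

Assume (4). Then $\|K-K'\|\le2\gamma p$. Replace $K$ by $K'$ one edge of $T$ at a time. Each replacement changes the sum by $p^{-2}y^\top(K-K')y'$, where $y$ and $y'$ are the normalized sums over the two remaining subtrees. Their entries lie in $[0,(1+\gamma)^h]\subseteq[0,2]$. Hence
$$|\hom(K)-\hom(K')|=O(h\gamma)=o(1).$$

To bound the maps with $\psi(a)=\psi(a')$, assign the vertices outward from a root. Each vertex contributes a factor at most $1+\gamma$, except the later of $a,a'$, whose value is forced and which contributes at most $2\Lambda/p$. Non-injective maps thus contribute $O(h^2\Lambda/p)=o(1)$. This proves the first claim.

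For the second claim, $K=W$, and the sum is over maps with $\psi(a_0)=\phi(a_0)$, normalized by $p^{h-1}$. It equals $\langle x_s,y\rangle$, where $x_i=(W/p)^ie_{\phi(a_0)}$ and $y$ is the normalized sum over the subtree beyond $a_s$. By (4), $\|x_i\|_1=1+o(1)$ for $i\le s$, and
$$\Big\|x_{i+1}-\frac{\|x_i\|_1}{p}\mathbf 1\Big\|_2\le\gamma\|x_i\|_2.$$
Iterating gives $\|x_{s-1}\|_2\le3/\sqrt p+\gamma^L\le4/\sqrt p$, and one more step gives $\|x_s-\mathbf 1/p\|_1=o(1)$. We may therefore replace $x_s$ by $\mathbf 1/p$ and apply the preceding count to the subtree. The bound on non-injective maps is unchanged. ∎

## D Proof of Theorem 5.2

Draw $F$ from the ensemble of Appendix B, and relabel $V$ by a uniformly random permutation. Lemma B.3 holds for each labeling. Given its shape, the tree is now placed by a uniformly random injection.

Consider an algorithm with budget $q$ that succeeds with probability at least $1-\delta$. We may assume $q\le10pL/\rho^2$, since $q^*\le(8+o(1))pL/\rho^2$. By Lemma B.3, $q\ge(1-\epsilon)pn_1$. If $k>L^2$, the second term of $q^*$ is negligible, and letting $\epsilon\to0$ finishes the proof.

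Suppose that $k\le L^2$, and put $f=(1-\epsilon)\sqrt{\log(1/\delta)/k}$. Modify the algorithm so that it halts rather than create more than $fp$ heavy vertices. We may also assume that its output has at most $k$ non-isolated vertices. Apply Lemma C.1, taking every $C_a$ to be the set of isolated vertices of the output. If $\phi$ is missed, the output is wrong.

For a uniformly random map $\psi$, the events $\{\psi(a)\in S\}$ are independent given the transcript, and each has probability at most $f$. Harris's inequality [14] gives
$$Q(\psi\text{ is missed})\ge(1-f^2)^{k-1}-k^2/p=\delta^{(1-\epsilon)^2}-o(1).$$
For the original algorithm, it follows that
$$\mathbb P(\widehat G=F,\ |S|\le fp)\le1-\delta^{(1-\epsilon)^2}+o(1).$$

This is less than $1-\delta$ by a constant. Together with Lemma B.3, it shows that some run has more than $fp$ heavy vertices and fewer than $\epsilon p$ vertices measured at most $n_1$ times. Since $n_1=o(n_2)$, that run costs at least
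$$(1-\epsilon)pn_1+fp(n_2-n_1)=(1-O(\epsilon))q^*.$$
Letting $\epsilon\to0$ concludes the proof. ∎

## E Proof of Theorem 5.3

*Necessity.* Use the ensemble of Appendix B, and apply (2) and Lemma B.2 with $(N_1,N_2)=(m,p-k)$. With
$$n=\Big\lfloor2(1-\epsilon)^2\rho^{-2}\big(\sqrt{\log(m(p-k))}+\sqrt{\log m}\big)^2\Big\rfloor$$
full measurements, $m\bar R\to\infty$ in probability. By Lemma B.1, the success probability is $o(1)$. Fewer measurements cannot do better. Finally, $\log m\sim\ell$ and $\log(m(p-k))\sim\log(pk)$.

*Sufficiency.* Run Pilot and $H^+\gets\mathsf{Screen}(V,pk)$. This is passive, and its cost is within a factor $1+O(\epsilon)$ of the claim. By Lemma 4.1, w.h.p. $H^+$ contains every weak edge and no non-edge touching $V_1$. So $G^*[V_1]$ is a component of $H^+$. Output $\widehat E_2$ together with a component that has $k$ vertices, maximum degree at most $d$, and at most one vertex outside $U$.

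We show that w.h.p. no other component qualifies. Fix $s$ with $(1+\epsilon)(s-1)>s$. Removing one vertex from a qualifying component leaves a connected piece with at least $(k-1)/d\ge s$ vertices. A wrong component would thus contain a tree on $s$ vertices that are isolated in $G^*$.

For such vertices, $u_i=c_ie_i$ and $\sqrt n\,\bar Y_{ij}=-\langle\xi_i,\xi_j\rangle/\sqrt n$, where $\xi_i=\sqrt{c_i}\,(X_i^{(t)})_{t\le n}$. The $\xi_i$ are independent Gaussian vectors with coordinate variance $1+o(1)$. Since $n\gg L$, w.h.p. all of them satisfy $\|\xi_i\|^2\le(1+o(1))n$.

Reveal the vectors of a given tree outward from its root. Given a parent that obeys the norm bound, an edge passes the screen with probability at most $p^{-1-\epsilon}$. The expected number of such trees obeying the norm bound is therefore at most $s^sp^{s-(1+\epsilon)(s-1)}=o(1)$. ∎

## F Proof of Theorem 5.4

Fix an integer $w$. Take a path on $k-w$ vertices, attach one leaf to each of its last $w$ vertices, and place this tree uniformly at random. Consider a nested algorithm with budget at most $(1-\epsilon)pn_2$. Its heavy set is $A^*=A_{n_2+1}$, taken to be empty if the algorithm has already stopped. This set has at most $(1-\epsilon)p$ vertices and can be computed from $n_2$ full measurements.

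*Some leaf is probably not heavy.* Suppose first that $k\le L^2$. Apply Lemma C.1 to the algorithm that takes $n_2$ full measurements and computes $A^*$. For that algorithm, $S=\emptyset$. For $i=1,\dots,w$, choose the sets $C_a$ to express the event that leaf $i$ is the first leaf outside $A^*$. These events are disjoint, and adding the $w$ bounds gives
$$\mathbb P(\text{all }w\text{ leaves lie in }A^*)\le(1-\epsilon/2)^w+o(1).\tag{5}$$

If $k>L^2$, let $T$ consist of the last $w+\lceil L\rceil+1$ path vertices and the $w$ leaves, and let $a_0$ be its first path vertex. Reveal the positions of $a_0$ and of all earlier path vertices. By the Markov property, the data at the earlier vertices can be simulated from the data at $a_0$. Delete those vertices, which leaves a ground set of size $(1-o(1))p$. The second claim of Lemma C.1, applied with $\epsilon/2$ in place of $\epsilon$, again gives (5).

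*A leaf that is not heavy cannot be identified.* Fix one of the $w$ leaves, and condition on the positions of all other tree vertices. Let $F^-$ be the tree without that leaf, and let $u$ be the leaf's neighbor. The position $j$ of the leaf is uniform over $p-k+1$ vertices. After the output is fixed, continue measuring until each vertex has been measured at least $n_2$ times. With $\Lambda=p^{1-\epsilon/2}$, the change of measure in Lemma B.1 gives
$$\begin{aligned}\mathbb P(\widehat G=F,\ R_{uj}\le\Lambda)&=\frac1{p-k+1}\sum_j\mathbb E_{F^-}\big[R_{uj}\mathbf 1\{\widehat G=F^-+uj,\ R_{uj}\le\Lambda\}\big]\\&\le\frac{\Lambda}{p-k+1}=o(1).\end{aligned}$$

By (1), the first $n_2$ terms of $\log R_{uj}$ are i.i.d. with mean $(1+o(1))\rho^2/2$ and variance $\rho^2$. W.h.p. their sum is $(1-\epsilon+o(1))L<\log\Lambda$. If $j\notin A^*$, there are no other terms. Hence $\mathbb P(\widehat G=F,\ j\notin A^*)=o(1)$.

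Together with (5), this bounds the success probability by $(1-\epsilon/2)^w+o(1)$, which is below $1-\delta$ for large $w$. Letting $\epsilon\to0$ proves the lower bound. The remaining claims follow from Theorems 5.1 and 5.3, since passive algorithms are nested. ∎

## References

[1] D. Vats, R. D. Nowak and R. G. Baraniuk. Active learning for undirected graphical model selection. AISTATS, 2014. arXiv:1404.3418.

[2] S. Misra, M. Vuffray and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. COLT, 2020.

[3] G. Dasarathy, A. Singh, M.-F. Balcan and J. H. Park. Active learning algorithms for graphical model selection. AISTATS, 2016.

[4] F. Zhang, A. Tandon and V. Y. F. Tan. Active-LATHE: An active learning algorithm for boosting the error exponent for learning homogeneous Ising trees. arXiv:2110.14341.

[5] J. Scarlett and V. Cevher. Lower bounds on active learning for graphical model selection. AISTATS, 2017.

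[6] J. Haupt, R. M. Castro and R. Nowak. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 2011.

[7] M. L. Malloy and R. D. Nowak. Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory*, 2014.

[8] E. Tánczos and R. M. Castro. Adaptive sensing for estimation of structured sparse signals. arXiv:1311.7118.

[9] M. Z. Rácz and B. Schiffer. Finding a planted clique by adaptive probing. arXiv:1903.12050.

[10] R. M. Castro, G. Lugosi and P.-A. Savalle. Detection of correlations with adaptive sensing. arXiv:1311.5366.

[11] Z. Hou and J. Liu. Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.

[12] T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.*, 2011.

[13] J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Statist.*, 2015.

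[14] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley.

[15] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.

[16] J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

[17] F. R. K. Chung, R. L. Graham and R. M. Wilson. Quasi-random graphs. *Combinatorica*, 1989.
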